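# Balanced Subsampling: Preserving Distance Distributions at Rate $m^{-5/6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well $m$ data items can represent the pairwise distances of a distribution in a metric space. Independent sampling, as used in BourGAN, reproduces the logarithmic pairwise distance distribution with Wasserstein-1 error of order $m^{-1/2}$. We give a polynomial-time sampler whose error, for a fixed range of distances, is $O(m^{-3/4})$ in every metric space. When the distance profiles of individual points are dominated by a common measure of bounded mass, the error falls to $O(m^{-5/6})$. We prove that this last rate is optimal up to a constant, even among weighted subsamples. Without the domination condition, Euclidean data can already force error $m^{-13/16-o(1)}$. What prevents the rate $1/m$ is a bias that balancing itself creates.

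## 1 Introduction

BourGAN, introduced by Xiao, Zhong and Zheng [1], describes the modes of a dataset through its *logarithmic pairwise distance distribution* (LPDD). It retains $m$ data items, embeds them in $\ell_2$, and centers one latent Gaussian at each. For distances in $[\lambda,\Lambda]$ and $L=\log(\Lambda/\lambda)$, its analysis shows that $\tilde O((L/\varepsilon)^4)$ independent samples preserve the LPDD within Wasserstein-1 distance $\varepsilon$. Classical variance bounds [2] improve this to $O((L/\varepsilon)^2)$, which independent sampling cannot beat in general.

We question the independence. *If the $m$ items may be chosen, how well can they preserve the LPDD?*

Two guesses suggest themselves. i) Balls in a general metric space have unbounded VC dimension, so choosing might give no improvement over $m^{-1/2}$. ii) An LPDD is a distribution on an interval, where $m$ quantiles have error $O(1/m)$, so choosing might achieve that rate. Both guesses are wrong.

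**Technical contributions.** We give a sampler that needs $O((L/\varepsilon)^{4/3})$ items in any metric space. For *regular* distributions, a class that includes Gaussian mixtures of any dimension, it needs $O((L/\varepsilon)^{6/5})$ items, with a constant depending only on the regularity parameter.

We then construct regular distributions that require $\Omega(\varepsilon^{-6/5})$ items, however they are selected and weighted. This determines the optimal dependence on $\varepsilon$ for regular distributions, with no logarithmic gap.

Lastly, we show that regularity affects the exponent. Without it, the optimal error exponent lies in $[3/4,\,13/16]$, strictly below $5/6$. We do not determine its value within that interval.

## 2 Related Work

**Coresets and thinning.** Discrepancy methods beat independent sampling for many families of averages. Approximating the masses of all balls in $\mathbb R^D$ also approximates the distance distribution, at rate $m^{-1/2-1/(2D)}$ up to logarithms [3]. Our dimension-free rate is better for every $D\ge3$. Kernel thinning [4] obtains its gains from the structure of a positive definite kernel, which an arbitrary metric does not supply.

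**Pairwise statistics.** Incomplete U-statistics select the *pairs* to be evaluated [5, 6]. Davy et al. [6] also study selecting observations, and correct for the selection by weighting each pair. In our problem every pair of retained items counts, and pairs cannot be weighted individually. Non-additive discrepancy [7, 8] makes a set function nearly equal on the parts of a partition. This does not control a bias shared by all the parts.

**Tools we build on.** Our sampler is a version of the cube method [9], which is related to Beck–Fiala rounding [10]. Its steps are isotropic, as in the walk of Lovett and Meka [11]. That balance has a price is familiar from experimental design, where the price is variance in other linear statistics [12]. Our lower bounds use quadratic-form codes [13], graphs of polynomials [14], and Kashin-type inequalities [15] obtained by the small-ball method [16].

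**Differences from prior methods.** To our knowledge, no polynomial improvement over $m^{-1/2}$ was known for this problem in general metric spaces, and no polynomial obstruction to $1/m$ was known. We obtain both by quantifying the bias that linear balancing induces in quadratic statistics.

## 3 Balanced Subsampling

**Rationale and overview.** The following account is informal. The number of pairs below a distance threshold is a quadratic form in the selection vector. We round a fractional selection while keeping the linear part of this form fixed at $K$ thresholds. For regular data, this leaves an error of about $1/(K\sqrt m)$ between thresholds.

The constraints also correlate the selected items, which biases the quadratic part by up to $\sqrt K/m$. The two errors meet at $K=m^{1/3}$, where both equal $m^{-5/6}$.

### 3.1 Distance Distributions and Regularity

Let $\mu$ be a distribution on a separable metric space $(\mathbb M,d)$. Fix $0<2\lambda\le\Lambda$, write $\log$ for $\log_2$, and put
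$$L=\log(\Lambda/\lambda),\qquad \tau(x,y)=\frac{\log(d(x,y)/\lambda)}{L},\qquad \tau(x,x)=-\infty .$$

**LPDD.** Following [1], $\mathcal P(\mu)$ is the law of $\log d(x,y)$ for independent $x,y\sim\mu$, conditioned on $\tau(x,y)\in[0,1]$. We assume that this event has probability at least $1/4$ under the data distribution. For nonnegative weights $w$ on finitely many points, $\mathcal P(w)$ is the LPDD of the normalized weights. We write $W$ for the Wasserstein-1 distance.

**Regularity.** For $B\in[1,\infty]$, call $\mu$ *$B$-regular* if some measure $\nu$ on $[0,1]$, of total mass at most $B$, satisfies
$$\mu\{y:\tau(x,y)\in I\}\le\nu(I)\qquad\text{for all }x\in\mathbb M\text{ and all Borel }I\subseteq[0,1].$$
Every distribution is $\infty$-regular. Appx. A gives examples with finite $B$.

### 3.2 Preprocessing: Choice of Thresholds

The input consists of candidates $x_1,\dots,x_n$, a target size $m\le n$, and a value of $B$. Set
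$$B_*=\min(B,\sqrt m),\qquad k=\lceil(B_*m)^{1/3}\rceil,\qquad \beta=4B_*/k .$$
An open interval $I\subseteq[0,1]$ is *light* if its length is at most $1/k$ and, for each $i$, at most $\beta n/2$ indices $j$ have $\tau(x_i,x_j)\in I$.

Starting from $0$, repeatedly take the longest light interval that begins at the current point, until $1$ is reached. Call these intervals *cells*. Let $T$ be the set of their endpoints, and let $K=|T|+1$.

### 3.3 Rounding

For $t\in[0,1]$, define
$$A_t(i,j)=\mathbf 1\big(0\le\tau(x_i,x_j)\le t\big),\qquad F_t(w)=w^\top A_tw .$$
The distribution function of $\mathcal P(w)$ at $\log\lambda+Lt$ is $F_t(w)/F_1(w)$.

Start from $w=(m/n)\mathbf 1$. While $S=\{i:0<w_i<1\}$ is nonempty, repeat the following steps.

1. Let $U$ consist of the vectors supported on $S$ and orthogonal to $\mathbf 1$. If $|S|\ge2K$, also require orthogonality to $A_tw$ for every $t\in T$.
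2. Take an orthonormal basis $(v_j)$ of $U$. Let $a_j,b_j$ be the largest numbers in $(0,1/n]$ for which $w+a_jv_j$ and $w-b_jv_j$ lie in $[0,1]^n$.
3. Put $\gamma=(\sum_j1/(a_jb_j))^{-1}$, and choose $j$ with probability $\gamma/(a_jb_j)$.
4. Add $a_jv_j$ to $w$ with probability $b_j/(a_j+b_j)$. Otherwise subtract $b_jv_j$.

The output $\hat w$ is the indicator vector of the subsample.

## 4 Theoretical Analysis

We state the results here and prove them in Appx. B.

**Accuracy of the sampler.**

**Theorem 1.** *There are absolute constants $C,m_0$ with the following property. Let $m_0\le m\le n\le m^2$, and draw the candidates independently from a $B$-regular distribution $\mu$. The sampler uses an expected polynomial number of arithmetic operations and retains exactly $m$ candidates, each with probability $m/n$. With probability at least $0.9$,*
$$W(\mathcal P(\mu),\mathcal P(\hat w))\le CL\left(\min\{B^{1/6}m^{-5/6},\,m^{-3/4}\}+n^{-1/2}\right).$$

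Thus $n$ independent samples can be thinned to $n^{2/3}$ items in any metric space while keeping the guarantee $O(L/\sqrt n)$. For bounded $B$, they can be thinned to $n^{3/5}$ items.

**Optimality.** In the next two theorems, $\Lambda=2\lambda$ and every nonzero distance lies in $[\lambda,\Lambda]$. A *weighted $m$-subsample* is any probability vector on the space with between $2$ and $m$ support points. It may be chosen with full knowledge of $\mu$.

**Theorem 2.** *There are absolute constants $B_0,c>0$ such that, for every sufficiently large $m$, some $B_0$-regular distribution $\mu$ on a finite metric space satisfies*
$$W(\mathcal P(\mu),\mathcal P(w))\ge c\,m^{-5/6}$$
*for every weighted $m$-subsample $w$.*

For fixed finite $B\ge B_0$ and fixed $\Lambda/\lambda$, Theorems 1 and 2 show that the worst-case number of items needed for error $\varepsilon$ is
$$\Theta(\varepsilon^{-6/5}).$$

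*Remark.* The space in Theorem 2 has only $O(m^{1/3})$ distinct distances. By Carathéodory's theorem, that many linear statistics could be matched exactly by $O(m^{1/3})$ weighted points. The obstruction is therefore specific to nonlinear statistics.

**Necessity of regularity.**

**Theorem 3.** *For every $\alpha>0$ and every sufficiently large $m$, some distribution $\mu$ on a finite subset of a Euclidean space satisfies*
$$W(\mathcal P(\mu),\mathcal P(w))\ge m^{-13/16-\alpha}$$
*for every weighted $m$-subsample $w$.*

Since $13/16<5/6$, the rate $m^{-5/6}$ cannot hold for all distributions, even under the $\ell_2$ metric.

## 5 Conclusion

Choosing the subsample improves polynomially on the worst-case rate of independent sampling, and the optimal rate for regular distributions is $m^{-5/6}$. For BourGAN, this reduces the number of mixture components needed for a given subsampling error. It does not reduce the distortion of the subsequent embedding, and the sampler reads all distances among its candidates. The exact exponent without regularity remains open.

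## A Illustrative Examples

**Example 4.** If the metric takes at most $B$ values in $[\lambda,\Lambda]$, every distribution is $B$-regular: take $\nu$ to be the counting measure on the corresponding values of $\tau$.

**Example 5.** Let $\mu$ be any distribution on $\mathbb R^D$ convolved with $\mathcal N(0,\sigma^2I)$. The Gaussian surface area of a Euclidean ball is bounded by an absolute constant [17]. Hence the distance from any fixed point to a sample has density $O(1/\sigma)$. It follows that $\mu$ is $O(1+\Lambda/\sigma)$-regular, whatever the dimension and the number of modes.

## B Proofs of the Theorems in Section 4

### B.1 Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean. The letters $C,c$ denote positive constants that may change between lines.

Both lower bounds use the following consequence of the coupling definition of $W$. If $\psi$ is $H$-Lipschitz on the union of the supports of $\mathcal P$ and $\mathcal P'$, then
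$$|\mathbb E_{\mathcal P}\psi-\mathbb E_{\mathcal P'}\psi|\le H\,W(\mathcal P,\mathcal P').\tag{1}$$

**Lemma 6** (Freedman [18]). *Consider a martingale starting at zero with increments bounded by $1$. The probability that it reaches $u$ while the sum of its conditional variances is at most $v$ is at most $\exp(-u^2/(2(u+v)))$.*

The next lemma is a standard instance of the small-ball method.

**Lemma 7.** *Let $\xi\in\{\pm1\}^D$ have the same second and fourth moments as independent fair signs, and let $\xi_1,\dots,\xi_R$ be independent copies. Then $\mathbb E|\langle\xi,y\rangle|\ge\|y\|/\sqrt3$. Moreover, $Z(y)=\mathbb E|\langle\xi,y\rangle|-\frac1R\sum_j|\langle\xi_j,y\rangle|$ satisfies*
$$\mathbb E\sup_{\|y\|\le1}Z(y)\le2\sqrt{D/R},\qquad \mathbb E\sup_{\|y\|_1\le1}Z(y)\le2\sqrt{2\ln(2D)/R}.$$

*Proof.* The second moment of $\langle\xi,y\rangle$ is $\|y\|^2$, and its fourth moment is at most $3\|y\|^4$. Hölder's inequality gives the first claim.

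By symmetrization and contraction [19], each expected supremum is at most twice the expected dual norm of $\frac1R\sum_j\epsilon_j\xi_j$, where the $\epsilon_j$ are independent fair signs. The expected Euclidean norm of this vector is at most $\sqrt{D/R}$. Its expected maximum norm is at most $\sqrt{2\ln(2D)/R}$. ∎

Let $q$ be a power of $4$, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. For a polynomial $h$, put
$$\Phi(h)=q^{-1/2}\sum_{z\in\mathbb F_q}(-1)^{\operatorname{Tr}h(z)} .$$
The following computation is classical [13].

**Lemma 8.** *If $h=a_0z+\sum_{l=1}^4a_lz^{2^l+1}$ is nonzero, then $\Phi(h)$ is an integer in $[-16,16]$.*

*Proof.* If $h$ is linear, then $\Phi(h)=0$. Otherwise let $\phi=\operatorname{Tr}h$. The form $\phi(z+z')+\phi(z)+\phi(z')$ is alternating and bilinear. It equals $\operatorname{Tr}(z'^{16}p(z))$, where
$$p(z)=\sum_{l=1}^4\left(a_l^{16}z^{2^{l+4}}+(a_lz)^{2^{4-l}}\right).$$
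Its radical $V$ is the set of roots of the nonzero polynomial $p$, so $|V|\le256$. Alternating forms have even rank, and $\log q$ is even, so $|V|$ is a power of $4$.

Expanding the square gives $\Phi(h)^2=\sum_{z\in V}(-1)^{\phi(z)}$. Since $\phi$ is additive on $V$, this sum is $0$ or $|V|$. ∎

### B.2 Proof of Theorem 1

**Number of thresholds.** We have $k\le2(B_*m)^{1/3}\le2\sqrt m$ and $\beta\ge2m^{-1/3}$. We claim that $|T|\le2k$ with probability $1-o(1)$. Subintervals of light intervals are light, so the greedy construction uses the fewest possible cells. It therefore suffices to exhibit one suitable set of endpoints.

If $B>\sqrt m$, then $\beta\ge2$, and the grid $\{0,1/k,\dots,1\}$ is suitable. Otherwise, add the $k-1$ quantiles of $\nu$ to this grid, so that each resulting open interval has $\nu$-mass at most $B/k=\beta/4$.

Given $x_i$, the number of indices $j$ with $\tau(x_i,x_j)$ in such an interval is binomial with mean at most $\beta n/4$. It exceeds $\beta n/2$ with probability at most $e^{-\beta n/12}$. A union bound over at most $2kn$ choices proves the claim. For the analysis of the walk, fix candidates with $|T|\le2k$.

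**Basic properties of the walk.** Let $\Delta$ be a step, and let $Q$ be the orthogonal projection onto $U$. Conditionally on the past,
$$\mathbb E\Delta=0,\qquad \mathbb E\Delta\Delta^\top=\gamma Q,\qquad \|\Delta\|\le1/n .$$
Throughout the walk, $\sum_iw_i=m$ and $\|w\|^2\le m$. Orthogonality of martingale increments gives $\mathbb E\sum\|\Delta\|^2\le m$, where the sum is over steps.

Because $m$ is an integer, $|S|\ne1$. Hence $\dim U\ge|S|/2$ at every step. Each step either removes an index from $S$ permanently or has length $1/n$. The expected number of steps is therefore at most $n+mn^2$. The walk is a bounded martingale, so $\mathbb E\hat w_i=m/n$.

Let $\Gamma=\sum\gamma|S|$, and let $\Gamma'$ be the same sum over the *late* steps, those with $|S|<2K$. We have $\gamma|S|\le2\gamma\dim U=2\mathbb E[\|\Delta\|^2\mid\text{past}]$. When the late steps begin, the remaining increase of $\|w\|^2$ is $\sum_iw_i(1-w_i)\le K/2$. Consequently,
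$$\mathbb E\Gamma\le2m,\qquad \mathbb E\Gamma'\le K.\tag{2}$$

**Weights of the cells.** For an index $i$ and a cell $I$, put
$$M_{iI}(w)=\sum_jw_j\mathbf 1(\tau(x_i,x_j)\in I).$$
Call $w$ *good* if all these quantities are at most $\beta m$.

Each $M_{iI}$ is a martingale with initial value at most $\beta m/2$. Its increments are bounded by $\|\Delta\|_1\le1$, and its conditional variances by $\gamma|S|$. By Lemma 6, the probability that it ever exceeds $\beta m$ while $\Gamma\le200m$ is at most $\exp(-cm^{1/3})$. By (2) and a union bound, the whole walk stays good with probability at least $0.99-o(1)$.

**Error of the walk.** Decompose each increment as
$$F_t(w+\Delta)-F_t(w)=\gamma\operatorname{tr}(A_tQ)+\big(\Delta^\top A_t\Delta-\gamma\operatorname{tr}(A_tQ)\big)+2\Delta^\top A_tw .$$
The last two terms are martingale differences. We bound the accumulated terms in the norm $\|h\|_*=\int_0^1|h_t|\,dt+|h_1|$.

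*i) Bias.* On $\mathbb R^S$, write $Q=I-\Pi$, where $\Pi$ is a projection of rank at most $K$. Since $A_t$ has zero diagonal,
$$|\operatorname{tr}(A_tQ)|=|\operatorname{tr}(A_t\Pi)|\le\|A_t|_{S\times S}\|_F\,\|\Pi\|_F\le|S|\sqrt K .$$
The accumulated bias is at most $\Gamma\sqrt K$ for every $t$.

*ii) Quadratic fluctuations.* We have $|\Delta^\top A_t\Delta|\le n\|\Delta\|^2\le\|\Delta\|$. The sum of the second terms therefore has second moment at most $m$.

*iii) Linear terms in late steps.* The conditional variance of the third term is $4\gamma\|QA_tw\|^2\le4\gamma|S|m^2$. By (2), its sum over late steps has second moment at most $4Km^2$.

*iv) Remaining linear terms.* In the other steps, $QA_tw=0$ for $t\in T$. If $t$ lies in a cell $I$ with left endpoint $t'$, then
$$QA_tw=Q(A_t-A_{t'})w,\qquad 0\le((A_t-A_{t'})w)_i\le M_{iI}(w).$$
Since $\sum_IM_{iI}(w)\le m$, a good state satisfies
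$$\int_0^1\|QA_tw\|^2dt\le\frac1k\sum_{i\in S}\sum_IM_{iI}(w)^2\le\frac{\beta m^2|S|}{k}.$$
Let $N_t$ sum the third terms over the steps that are not late and start from a good state. This selection is predictable, so $\int_0^1\mathbb EN_t^2\,dt\le8\beta m^3/k$. Also $N_1=0$.

When the walk stays good, these four sums account for the whole change in $F$. Their norms have total expectation at most
$$C\left(m\sqrt K+m^{3/2}\sqrt{\beta/k}\right)\le CB_*^{1/6}m^{7/6}.\tag{3}$$

**From the candidates to the distribution.** Let $G_t=\Pr_{x,y\sim\mu}(0\le\tau(x,y)\le t)$, and let $w_0$ be the initial vector. The quantity
$$F_t(w_0)/m^2=n^{-2}\sum_{i\ne j}A_t(i,j)$$
has mean $(1-1/n)G_t$. Its variance is $O(1/n)$, since terms with disjoint indices are independent. Thus $\mathbb E\|F(w_0)/m^2-G\|_*=O(n^{-1/2})$.

Combining this with (3) and Markov's inequality gives, with probability at least $0.9$,
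$$\|F(\hat w)/m^2-G\|_*\le C\left(B_*^{1/6}m^{-5/6}+n^{-1/2}\right).$$
In particular, $F_1(\hat w)>0$ for large $m$.

For $0\le a\le b$ and $b,b'>0$, we have $|a/b-a'/b'|\le(|a-a'|+|b-b'|)/b'$. Since $G_1\ge1/4$,
$$W(\mathcal P(\mu),\mathcal P(\hat w))=L\int_0^1\left|\frac{F_t(\hat w)}{F_1(\hat w)}-\frac{G_t}{G_1}\right|dt\le4L\,\|F(\hat w)/m^2-G\|_* .$$
This proves the theorem. ∎

### B.3 Proof of Theorem 2

We attach a vector to each point and encode two tests in the digits of the distances. The coarse digits force the mean vector of an accurate subsample to be long. The fine digits force it to be short.

**The vectors.** Let $q$ be the least power of $4$ with $q^3\ge m$. Let $\mathcal F$ be the set of $q^4$ polynomials $a_0z+a_1z^3+a_2z^5+a_3z^9$ over $\mathbb F_q$. Put
$$\chi_h=\big((-1)^{\operatorname{Tr}h(z)}\big)_{z\ne0},\qquad u_f=\chi_f/\sqrt q,\qquad \kappa=1-1/q .$$
Averaging over $a_0$ shows that the vectors $u_f$, $f\in\mathcal F$, have mean zero. For distinct $f,f'\in\mathcal F$ and for $g\in z^{17}+\mathcal F$,
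$$\|u_f\|^2=\kappa,\quad \sqrt q\,\langle u_f,u_{f'}\rangle=\Phi(f+f')-q^{-1/2},\quad \langle\chi_g,u_f\rangle=\Phi(g+f)-q^{-1/2}.\tag{4}$$

Let $R=10^4q$. We claim that there are $g_j\in z^{17}+\mathcal F$, indexed by $j\in\mathbb Z_R$, such that the vectors $\xi_j=\chi_{g_j}$ satisfy
$$\frac1R\sum_j|\langle\xi_j,y\rangle|\ge\frac{\|y\|}2,\qquad \sum_j\langle\xi_j,y\rangle^2\le Cq^{3/2}\|y\|^2\qquad\text{for all }y.\tag{5}$$

Choose the $g_j$ independently and uniformly. Distinct coordinates of $\chi_g$ are uncorrelated. A product of four coordinates has mean zero unless $\sum z_i=\sum z_i^3=0$. In characteristic two, these equations imply $(z_1+z_2)(z_1+z_3)(z_2+z_3)=0$, so the coordinates form two equal pairs. Lemma 7 therefore applies.

By Markov's inequality, $\sup_{\|y\|\le1}Z(y)\le0.07$ with probability at least $5/7$. This gives the first inequality in (5). With probability $1-o(1)$, the $g_j$ are distinct. By Lemma 8, the Gram matrix of the $\xi_j$ then has absolute row sums at most $q+17R\sqrt q$, which gives the second inequality.

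**The metric space.** Let $\mu$ be uniform on $\mathbb M=\mathcal F\times\mathbb Z_R\times\{\pm1\}$. Give each pair of distinct points $(f,i,s)$ and $(f',i',s')$ a *coarse label* $(a,b,e)$, where
$$a=\begin{cases}\Phi(f+f')&f\ne f',\\ *&f=f',\end{cases}\qquad b=\mathbf 1(i=i'),\qquad e=s+s' .$$
Give it also a *fine label* $(j,r)$, where
$$j=i+i',\qquad r=\Phi(g_j+f)+\Phi(g_j+f').$$
By Lemma 8, these labels range over sets of sizes $204$ and $65R$. Number each set from zero. For a pair whose labels have numbers $n_1$ and $n_2$, define
$$\log d=\frac1{408}\left(2n_1+\frac{n_2}{65R}\right).$$
The labels are symmetric and all nonzero distances lie in $[1,2]$, so $d$ is a metric. Take $\lambda=1$ and $\Lambda=2$.

From any fixed point, each nonzero distance has probability at most $1/R$, because it determines $i'$. Hence $\mu$ is $B_0$-regular with $B_0=204\cdot65$.

The spacing of the distances has two consequences. A bounded function of the coarse label is an $O(1)$-Lipschitz function of $\log d$. A bounded function of both labels is $O(q)$-Lipschitz.

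**The tests.** Fix a weighted $m$-subsample $w$, and write $w(f)$, $w(i)$ and $w(f,i)$ for its marginals. Define
$$\delta=\sum_xw_x^2<1,\qquad \sigma^2=\sum_fw(f)^2\ge q^{-3},\qquad \bar s=\sum_xw_xs_x,$$
$$\eta_i=w(i)-\frac1R,\qquad y_i=\sum_fw(f,i)u_f,\qquad y=\sum_iy_i .$$
For a function $\Psi$ of the labels, put $[\Psi]=\sum_{x\ne x'}w_xw_{x'}\Psi(x,x')$.

Let $\tilde a=a-q^{-1/2}$ if $a\ne*$, and let $\tilde a=0$ otherwise. Fix the signs $\vartheta_j=\operatorname{sign}\langle\xi_j,y\rangle$. Using (4), and noting that $ss'=e^2/2-1$, we obtain
$$\begin{aligned}
[ss']&=\bar s^2-\delta, &&(6)\\
[e/2]&=\bar s-\textstyle\sum_xw_x^2s_x, &&(7)\\
[b-1/R]&=\|\eta\|^2-(1-1/R)\delta, &&(8)\\
[\tilde a]&=\sqrt q\,\big(\|y\|^2-\kappa\sigma^2\big), &&(9)\\
[b\tilde a]&=\sqrt q\,\big(\textstyle\sum_i\|y_i\|^2-\kappa\sum_{f,i}w(f,i)^2\big), &&(10)\\
[\vartheta_j(r/2-q^{-1/2})]&=\textstyle\sum_{i,j}\vartheta_j\big(\tfrac1R+\eta_{j-i}\big)\langle\xi_j,y_i\rangle+O(\delta). &&(11)
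\end{aligned}$$
If $w$ is replaced by $\mu$, with the signs held fixed, then $\bar s$, $\eta$ and every $y_i$ vanish. All six expressions are then $O(q^{-7/2})$.

Put $\varepsilon=W(\mathcal P(\mu),\mathcal P(w))+q^{-7/2}$. The mean of $\Psi$ under $\mathcal P(w)$ is $[\Psi]/(1-\delta)$. By (1), the expressions (6)–(10) are at most $(1-\delta)\theta$ in absolute value, where $\theta=C\varepsilon$. Expression (11) is at most $Cq\varepsilon$ in absolute value.

Suppose that $\varepsilon\le c_0q^{-5/2}$, for a small absolute constant $c_0$. The constants $C$ below do not depend on $c_0$, and we may assume $\theta\le1$.

**The weights are spread out.** By (7), $|\bar s|\le\delta+(1-\delta)\theta$. Substituting this into (6) gives
$$\delta\le\bar s^2+(1-\delta)\theta\le\delta^2+4(1-\delta)\theta .$$
Since $\delta<1$, it follows that $\delta\le4\theta$. By (8), $\|\eta\|^2\le C\varepsilon$.

**The mean vector is long.** We have $\theta/\sqrt q\le Cc_0\sigma^2$ and $\sum_{f,i}w(f,i)^2\le\sigma^2$. For small $c_0$, (9) and (10) therefore give
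$$\|y\|\ge\sigma/2,\qquad \sum_i\|y_i\|^2\le2\sigma^2 .$$

**The fine test detects it.** By (5), the terms of (11) containing $1/R$ sum to at least $\sigma/4$. By (5) and two applications of Cauchy–Schwarz, the terms containing $\eta$ have total absolute value at most
$$Cq^{3/4}\|\eta\|\sum_i\|y_i\|\le Cq^{5/4}\sqrt\varepsilon\,\sigma\le C\sqrt{c_0}\,\sigma .$$
Since $\delta\le C\varepsilon$, we conclude that
$$\sigma/4\le C\sqrt{c_0}\,\sigma+Cq\varepsilon\le C(\sqrt{c_0}+c_0)\,\sigma .$$
This is impossible for small $c_0$. Hence $W(\mathcal P(\mu),\mathcal P(w))\ge c_0q^{-5/2}-q^{-7/2}$. Since $q<4m^{1/3}$, the theorem follows. ∎

### B.4 Proof of Theorem 3

The strategy is the same, but sparse vectors make the fine test more sensitive. Fix an integer $k\ge2$ with $3/(16k)<\alpha$. Constants in this proof may depend on $k$. Choose a prime $p\in[m^{3/(16k)},2m^{3/(16k)}]$, and put $N=p^k=\Theta(m^{3/16})$.

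**The vectors.** Let $\mathcal F$ now be the set of $N^7$ polynomials over $\mathbb F_p$ of degree less than $7k$. Let $a(f,f')$ count the points of $\mathbb F_p$ at which $f$ and $f'$ agree. It is less than $7k$ when $f\ne f'$.

Apply polynomials coordinatewise on $\mathbb F_p^k$, and identify this set with $\{0,\dots,N-1\}$. Define $v_f\in\mathbb R^{N\times N}$ by $v_f(z,z')=N^{-1/2}\mathbf 1(f(z)=z')$. Let $u_f$ be $v_f$ minus the average of these vectors over $\mathcal F$.

The average $\bar a$ of $a(f,f')^k$ over $f'\in\mathcal F$ is independent of $f$ and is $O(1)$. Therefore
$$N\langle u_f,u_{f'}\rangle=a(f,f')^k-\bar a,\qquad \|u_f\|^2=1-\bar a/N .$$

Let $R=\lceil N^{5/3}\rceil$ and $h=C\sqrt{\log N}$, with $C$ large. Take independent uniform sign vectors $\xi_1,\dots,\xi_R$. By Hoeffding's inequality, a union bound and Lemma 7, with positive probability they satisfy, for all $j$, $f$ and $y$,
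$$|\langle\xi_j,u_f\rangle|\le h,\qquad \frac{\|y\|}{\sqrt3}\le\frac1R\sum_j|\langle\xi_j,y\rangle|+\frac{h\|y\|_1}{\sqrt R}.\tag{12}$$
Fix such vectors.

**The Euclidean points.** There are three groups of points, indexed by $f\in\mathcal F$, by $z\in\{0,\dots,N-1\}$ and by $j\in\{1,\dots,R\}$. Let $\mu$ spread mass $1/3$ uniformly over each group.

Begin in $\mathbb R^{p\times p}\oplus\mathbb R^N\oplus\mathbb R^R$. Assign to $z$ and $j$ the corresponding basis vectors of the second and third summands. Assign to $f$ the vector
$$p^{-1/2}\mathbf 1_{\operatorname{graph}(f)}\ \oplus\ \left(-\frac{f(z)}{2N^2}\right)_z\ \oplus\ \left(-\frac{\langle\xi_j,u_f\rangle}{8hR}\right)_j .$$
Its last two blocks have total squared norm at most $1/N$.

Give each point one additional private coordinate, bringing the squared norms of $f$, $z$ and $j$ to $2$, $5+z/N$ and $6.5+(j-\frac12)/R$, respectively. Then
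$$\begin{aligned}
d(f,f')^2&=4-2a(f,f')/p+O(1/N)\qquad(f\ne f'),\\
d(f,z)^2&=7+z/N+f(z)/N^2,\\
d(f,j)^2&=8.5+\frac{j-1/2}R+\frac{\langle\xi_j,u_f\rangle}{4hR}.
\end{aligned}$$
All other nonzero squared distances lie in $[10,15]$. For large $p$, the four ranges are separated by constant gaps and lie in $[3.9,15]$. Take $\lambda=\sqrt{3.9}$ and $\Lambda=2\lambda$. On this range, Lipschitz constants with respect to $d^2$ and $\log d$ are comparable.

**The tests.** Let $w$ be a weighted $m$-subsample, and let $\varepsilon=W(\mathcal P(\mu),\mathcal P(w))$. We may assume $\varepsilon\le N^{-4}$, since otherwise the claim holds.

Let $\pi_0$, $\pi_z$ and $\pi_j$ be the probabilities, under $\mathcal P(w)$, of a pair consisting of two polynomials, of a polynomial and $z$, and of a polynomial and $j$. Under $\mathcal P(\mu)$, these probabilities are at least $1/10$, $2/(9N)$ and $2/(9R)$. The indicators of these events have Lipschitz constants $O(1)$, $O(N^2)$ and $O(R)$. By (1),
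$$\pi_0\ge c,\qquad \pi_z\ge c/N,\qquad \pi_j\ge c/R .$$

Let $w'$ be $w$ conditioned on $\mathcal F$. Put $y=\sum_fw'_fu_f$ and $\sigma^2=\sum_f(w'_f)^2\in[1/m,1)$. We apply (1) to three functions, each equal to zero outside the indicated pairs.

*i) On pairs $(f,f')$,* take $a(f,f')^k-\bar a$. Since $N\ge p^2$, different values of $a$ give squared distances at least $1/p$ apart, so this function is $O(p)$-Lipschitz. Its mean under $\mathcal P(\mu)$ is $O(N^{-6})$. Its mean under $\mathcal P(w)$ is
$$\pi_0N\,\frac{\|y\|^2-(1-\bar a/N)\sigma^2}{1-\sigma^2}.$$
Since $N^{-7}=o(1/m)$, it follows that
$$\|y\|^2\ge\frac1{2m}-\frac{Cp\varepsilon}N.\tag{13}$$

*ii) On pairs $(f,z)$,* take $\sqrt N\sum_{z'}\operatorname{sign}(y(z,z'))\,u_f(z,z')$. This is a function of $(z,f(z))$ bounded by $2$, so it is $O(N^2)$-Lipschitz. Its mean is zero under $\mathcal P(\mu)$ and at least $c\|y\|_1/\sqrt N$ under $\mathcal P(w)$. Hence $\|y\|_1\le CN^{5/2}\varepsilon$.

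*iii) On pairs $(f,j)$,* take $\operatorname{sign}(\langle\xi_j,y\rangle)\,\langle\xi_j,u_f\rangle$. For fixed $j$, this is affine in $d^2$ with slope at most $4hR$ in absolute value, and it is bounded by $h$. The ranges for different $j$ are at least $1/(2R)$ apart, so it is $O(hR)$-Lipschitz. Its mean is zero under $\mathcal P(\mu)$ and $\sum_j\pi_j|\langle\xi_j,y\rangle|$ under $\mathcal P(w)$. Hence $\frac1R\sum_j|\langle\xi_j,y\rangle|\le ChR\varepsilon$.

Substituting the last two bounds into (12) gives $\|y\|\le ChN^{5/3}\varepsilon$. By (13), either $\varepsilon\ge cN/(pm)$ or $\|y\|\ge1/(2\sqrt m)$. Therefore
$$\varepsilon\ge c\min\left\{\frac N{pm},\ \frac1{hN^{5/3}\sqrt m}\right\}\ge c\,m^{-13/16-3/(16k)} .$$
By the choice of $k$, this exceeds $m^{-13/16-\alpha}$ for all sufficiently large $m$. ∎
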